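# Characterizing the Plateau of Inverse Time Dependency in Multi-class Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Stochastic solvers for multi-class SVM, perceptron and logistic regression (LR) are expected to reach a given accuracy sooner when they have more data. In experiments the gain fades, and the curve of training time against data size turns flat or fluctuates. We ask which curves are possible and where the plateau must begin. A solver that stops after $T$ steps cannot tell a data set much larger than $T^2$ from an infinite one. We prove that, up to a polylogarithmic factor, this is the only restriction. With four or more classes, every curve that is Lipschitz on a log-log plot and respects this restriction is, within a factor $1\pm\epsilon$, the time curve of a single linearly separable distribution. This holds for SVM and perceptron with any regularization parameter, and for LR with a small one. For a fixed parameter, we also show that the test loss of LR on $N$ examples is always within $O(1/N)$ of its plateau, whereas that of SVM can be $\Omega(1/\sqrt N)$ above it.**

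***Keywords*-multi-class learning; inverse dependency; stochastic sub-gradient descent; learning curves**

## I. Introduction

An iteration of a stochastic solver costs the same on a large data set as on a small one, so more data may shorten training. [1] developed this inverse dependency for the binary SVM solver Pegasos [2]. [3] extended it to multi-class SVM, perceptron and LR through a common framework, the MCID Solver. In these analyses, what decreases with the data size $N$ is an upper bound on the training time.

The actual time behaves less simply. [3] closes by observing that its measured curves become flat or fluctuate once $N$ passes some value, and leaves the explanation open. This raises two questions. Which curves can the solver produce? And if it needs $T$ iterations on unlimited data, from which $N$ onwards is its curve necessarily flat?

Later work suggests a plateau at $N\approx T$. [4] bounds the excess objective of multi-class stochastic gradient descent (SGD) by $\tilde O(1/(\lambda\min\{N,T\}))$. [5] finds empirically that some other solvers benefit from less data, and contrasts them with SGD, for which more data is observed only to help. The gap between finite and fresh data has been measured for neural networks [6] and analyzed for least squares [7]. On the other side, repeated passes can cause overfitting with specially designed convex losses [8], and can speed up the training of neural networks [9]. To our knowledge, no earlier work determines the possible time curves of a standard convex solver, or the worst-case location of its plateau.

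**Contributions** First, we characterize the time curves of the MCID Solver with $K\ge4$ classes. A curve must be flat once it falls well below $\sqrt N$. As long as it stays a polylogarithmic factor above $\sqrt N$, it can be any curve that is Lipschitz on a log-log plot. Second, we deduce that the plateau begins at $N=\tilde\Theta(T^2)$ in the worst case. Doubling the data can still halve the training time, or double it, when the solver reads only $\tilde O(\sqrt N)$ of the examples. Third, we separate LR from SVM by the rate at which their test losses approach the plateau.

Two earlier ideas are close to ours. [10] prescribes the risk of linear regression as a function of the dimension. [11] makes online gradient descent for SVM simulate a computation by choosing the examples and their order. In our setting the order is random, and one distribution must serve all $N$, so the solver has to measure $N$ itself.

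## II. Preliminaries

We first recall the solver, and then define the curves to be characterized.

### A. The MCID Solver

Let $P$ be a distribution of examples $(\mathbf x,y)$ with $\|\mathbf x\|\le1$ and $y\in\{1,\dots,K\}$. The training set consists of $N$ independent examples from $P$. We use batch size one, so each iteration draws a training index uniformly and independently. We write $N=\infty$ when each iteration has a new index and a fresh example.

Let $\mathbf w^{(t)}$ be the matrix whose rows are the $K$ predictors, with $\mathbf w^{(0)}=\mathbf 0$. The solver of [3] takes sub-gradient steps of size $1/(\lambda t)$ on the $L_2$-regularized loss. In terms of $V_t=\lambda t\,\mathbf w^{(t)}$, it reads

$$V_t=V_{t-1}+\mathbf v_t\mathbf x_t^\intercal. \tag{1}$$

Let $\mathbf s=\mathbf w^{(t-1)}\mathbf x_t$ and $y=y_t$, and let $\mathbf e_1,\dots,\mathbf e_K$ be the standard basis of $\mathbb R^K$. The *update* $\mathbf v_t$ is as follows.

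- SVM: with $k^*=\arg\max_{k\ne y}s_k$, it is $\mathbf e_y-\mathbf e_{k^*}$ if $s_y-s_{k^*}<1$, and $\mathbf 0$ otherwise.
- Perceptron: with $k^*=\arg\max_k s_k$, it is $\mathbf e_y-\mathbf e_{k^*}$.
- LR: it is $\mathbf e_y-\mathrm{softmax}(\mathbf s)$.

In all cases $\|\mathbf v_t\|_\infty\le1$. Ties go to the smallest class index, in both training and prediction.

### B. Time Curves

Let $\mathrm{err}_N(t)$ and $\mathrm{loss}_N(t)$ be the misclassification probability and the unregularized loss of $\mathbf w^{(t)}$ under $P$, averaged over the training set and the draws. The *time curve* for a target error $\alpha$ is

$$T_\alpha(N)=\min\{t\ge1:\mathrm{err}_N(t)\le\alpha\}. \tag{2}$$

### C. Admissible Curves

Fix $K\ge4$, $\epsilon\in(0,1/4)$, $\Lambda\ge1$ and $3\le N_0\le N_1$. For a sufficiently large absolute constant $C_0$, put

$$q=\lceil C_0K\Lambda\log N_1/\epsilon\rceil,\qquad Q=q^{72}. \tag{3}$$

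We have not optimized the exponent. A function $\tau:[N_0,\infty]\to(0,\infty)$ is *admissible* if it has two properties:

- Regularity: $|\log\tau(N)-\log\tau(N')|\le\Lambda|\log N-\log N'|$ on $[N_0,N_1]$, and $\tau(N)=\tau(N_1)$ for $N\ge N_1$.
- Birthday condition: $N_0\ge Q$, and $\tau(N)\ge Q\sqrt N$ on $[N_0,N_1]$.

We also fix any integer horizon $H\ge2\max\tau$. Constants in $O(\cdot)$ are absolute throughout Sections III and IV.

## III. The Main Results

Our main result, Theorem 3, is that every admissible curve is a time curve. In this section we construct the distribution. We give a general framework in which the solver runs a network of counters, apply it to the three algorithms, and then specify the network.

The idea is that repeated draws reveal $N$ after about $\sqrt N$ steps. On the first visit to an example, the solver penalizes one wrong class. On the second visit it penalizes another, because the first has been pushed down. The weights of the second class therefore count repetitions. We use this count to set a timer, and keep most test examples misclassified until the timer expires.

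We build $P$ from *units*. A unit $g$ has a label, an integer depth $d_g\ge1$, a unit vector $\mathbf f_g$, and real *wires* $\omega_{gh}$ to units $h$ of smaller depth. It also has a private subspace containing a finite set of *items* $\mathbf u$. Unless stated otherwise, its only item is $\mathbf 0$. All the vectors $\mathbf f_g$ and all the private subspaces are mutually orthogonal. To draw from $P$, we pick a unit with a specified probability, pick one of its items uniformly, and output the unit's label with the input

$$\mathbf x=\kappa^{d_g}\mathbf f_g+\sum_h\omega_{gh}\,\kappa^{2d_g-1-d_h}\mathbf f_h+\kappa^{d_g-1/2}\mathbf u. \tag{4}$$

The small parameter $\kappa$ makes $h$ influence $g$ much more than $g$ influences $h$.

Certain units are *gates*. A gate has label 1 and a *color* $\chi\in\{3,4\}$. Whenever it is drawn, it either *fires* or *idles*, and $n(g)$ counts its firings so far. There are two kinds.

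- An *ordinary gate* fires if $\sum_h a_{gh}\,n(h)\ge0$. The $a_{gh}$ are integers, and $h$ ranges over gates of smaller depth and of the other color. Its wires to these gates are $\omega_{gh}=-a_{gh}$.
- The *probe* $C$ has $D=qH^2$ orthonormal items. It fires if the drawn item has been drawn an odd number of times before.

These rules depend only on the sequence of draws. We will make the solver follow them, with the update $\mathbf e_1-\mathbf e_2$ for firing and $\mathbf e_1-\mathbf e_\chi$ for idling.

Almost all of the probability goes to a *bulk unit* $Y$ with label 2 and depth 9. Its items are the $D$ vertices of a centered regular simplex, scaled so that distinct items have inner product $-1$. Its only wire is $\omega_{YZ}=-3H$, where $Z$ is an output gate of color 3.

### A. Applications

We must confine each gate's choice to the classes $2$ and $\chi$. For $k=2,\dots,K$, add an *anchor* $A_k$ with label $k$, depth 1 and no wires. Add also a *relay* $G_k$ with label 1, depth 2 and a single wire, of weight 1, to $A_k$. Put

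$$a=1+\max_g\sum_h|a_{gh}|,\qquad M=2aH+2.$$

Let $\zeta=1$ for an ordinary gate and $\zeta=-1$ for the probe. A gate of color $\chi$ receives the following additional wires.

- Multi-class SVM: weight $M$ to each $G_k$ with $k\notin\{1,2,\chi\}$, and weight $-\zeta/(2H)$ to $G_2$.
- Multi-class perceptron and LR: weight $M$ to $A_\chi$, and weight $M+\zeta/2$ to $A_2$.

Let $W=1+\sum_{g,h}|\omega_{gh}|$. Choose $\kappa\le1/(32W^2H^2)$ small enough that all inputs satisfy $\|\mathbf x\|\le1$. For SVM, require also $\|\mathbf x\|^2<\lambda/2$.

### B. The Timer Network

Put $L=q^3$, $p=q^{-20}$ and

$$\sigma(N)=\sqrt{2LN/p},\qquad \nu_j=N_0(1+1/q)^{2j},\qquad \sigma_j=\sigma(\nu_j).$$

The probe will have fired about $L$ times at step $\sigma(N)$. Let $m$ be the first index with $\nu_m\ge N_1$, so that $m\le q^2$. Set $b_0=0$ and $b_j=\lceil p\sigma_j\rceil$ for $j\ge1$, and set $h_j=\lceil p\,\tau(\nu_j)/2\rceil$.

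Table I lists the gates, for $\chi\in\{3,4\}$, $1\le l\le L$ and $0\le j\le m$. It uses $R_\chi=\sum_l n(O_{\chi,l})$ and $n(B_{m+1})=0$.

**Table I. The gates**

| Gate | Depth | Color | Fires when |
|---|---|---|---|
| $E_{\chi,l}$ | 3 | $7-\chi$ | always (empty sum) |
| $O_{\chi,l}$ | 4 | $\chi$ | $-n(E_{\chi,l})\ge0$ |
| $C$ | 3 | 3 | probe rule |
| $U$ | 5 | 4 | $R_3-n(C)\ge0$ |
| $B_j$ | 6 | 3 | $L\,n(U)-b_jR_4\ge0$ |
| $F_j$ | 7 | 4 | $L\,n(B_j)-LH\,n(B_{j+1})-h_jR_3\ge0$ |
| $Z$ | 8 | 3 | $H\sum_j n(F_j)-R_4\ge0$ |

The gates $E$ and $O$ produce constants $R_3,R_4\approx L$. The gate $U$ records how long $L$ repetitions take, which measures $N$. The gates $B_j$ locate $N$ on the grid $\nu_j$, and the appropriate $F_j$ fires at about time $\tau(N)/2$. From then on $Z$ fires, and its firings overtake its idle draws at about time $\tau(N)$.

Finally, we assign the probabilities in four *stages*: the anchors, the relays, the gates $E$ and $O$, and the remaining gates. Each unit of stage $i$ has probability $q^{-5i}$, so units of stage 4 have probability $p$. Each stage has at most $4q^3$ units. The remaining probability, $1-O(q^{-2})$, goes to $Y$.

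## IV. Analysis

We first show that the solver follows the network and that the network keeps the prescribed time. We then derive the characterization. Last, we compare the test losses of LR and SVM at a fixed $\lambda$.

### A. Simulation

Let $\Delta_g=\sum\mathbf v_s$ and $\Gamma_g=\sum\mathbf v_s\mathbf u_s^\intercal$, where both sums run over the past steps that drew unit $g$.

**Lemma 1.** *After at most $H$ steps, for every unit $g$ and every input $\mathbf x$ of the form in Eq.4,*

$$\|\kappa^{-d_g}V\mathbf f_g-\Delta_g\|_\infty\le\kappa WH,$$

$$\Big\|\kappa^{1-2d_g}V\mathbf x-\sum_h\omega_{gh}\Delta_h-\Gamma_g\mathbf u\Big\|_\infty\le2\kappa W^2H. \tag{5}$$

*Proof:* By Eq.1 and Eq.4,

$$V\mathbf f_g=\kappa^{d_g}\Delta_g+\sum_{g'}\omega_{g'g}\,\kappa^{2d_{g'}-1-d_g}\Delta_{g'}.$$

Every exponent in the sum is at least $d_g+1$, and $\|\Delta_{g'}\|_\infty\le H$. This gives the first bound. Next,

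$$\kappa^{1-2d_g}V\mathbf x=\kappa\,(\kappa^{-d_g}V\mathbf f_g)+\sum_h\omega_{gh}\,(\kappa^{-d_h}V\mathbf f_h)+\Gamma_g\mathbf u .$$

Hence the left side of Eq.5 is at most $\kappa(H+\kappa WH)+(W-1)\kappa WH\le2\kappa W^2H$. ■

**Theorem 1.** *Run SVM or perceptron with any $\lambda>0$, or LR with a sufficiently small $\lambda$. Suppose that every anchor is drawn before any relay or gate, and every relay before any gate. Then, after any $t\le H$ steps, each item of $Y$ that has not yet been drawn is*

- *classified correctly if $Z$ has fired more often than it has idled;*
- *misclassified if $Z$ has idled more often than it has fired, or has not been drawn.*

*Proof:* We show by induction on time that the gates make their intended updates. For perceptron and LR we also show that each anchor updates only on its first draw. For LR, both claims hold up to an error $\eta=1/(16WH^2)$ per update in the maximum norm. Under the induction hypothesis, the normalized scores in Lemma 1 can be computed from the intended updates, with an error per class of at most

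$$2\kappa W^2H+WH\eta\le1/(8H). \tag{6}$$

*Anchors and relays.* For SVM, Eq.1 bounds every score difference by $2\max\|\mathbf x\|^2/\lambda<1$, so every step updates. Once $A_k$ has been drawn, entry $k$ of $\Delta_{A_k}$ is at least 1 and its other entries are at most 0. Thus $G_k$ always selects class $k$. Whenever a gate is drawn, we therefore have $\Delta_{G_k}=r_k(\mathbf e_1-\mathbf e_k)$ with $1\le r_k\le H$.

For perceptron and LR, no update touches $\mathbf f_{A_k}$ before the first draw of $A_k$, so its scores at that draw are exactly zero. Its first update is $\mathbf e_k-\mathbf e_1$ for perceptron and $\mathbf e_k-\mathbf 1/K$ for LR. By the first bound of Lemma 1, class $k$ afterwards leads in $V\mathbf x$ by at least $\kappa^2/2$. Hence the perceptron never updates on $A_k$ again.

*Gates.* Let $\mathbf o$ be the contribution of the anchors and relays to the normalized scores of a gate of color $\chi$. For each algorithm, the wires of Section III-A give

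$$o_2-o_\chi=\zeta\beta\quad\text{for some }\beta\in[1/(2H),\,1/2].$$

They also give $o_k\le o_\chi-M$ for every other competing class $k$. (For SVM, the label 1 does not compete.) The remaining terms in Eq.5 have total maximum norm at most $aH$. So every competing class other than $2$ and $\chi$ trails $\chi$ by at least 2.

For a gate $h$ of the other color, entry 2 of $\Delta_h$ is $-n(h)$ and entry $\chi$ is 0. Thus, for an ordinary gate, the score of class 2 minus that of class $\chi$ is

$$\sum_h a_{gh}\,n(h)+\beta .$$

For the probe, this difference is $i-\beta$, where $i$ is the number of idle draws of the current item minus the number of its firings. By the probe rule, $i\in\{0,1\}$ is the parity of the number of its earlier draws. In both cases the difference has the intended sign and absolute value at least $1/(2H)$. By Eq.6, the intended class wins by at least $1/(4H)$. This completes the induction for SVM and perceptron.

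For LR, we have shown that the intended class leads in $V\mathbf x$ by at least $\kappa^{18}/(4H)$ on every gate and every repeated anchor. The softmax is therefore within $K\exp(-\kappa^{18}/(4\lambda H^2))$ of the corresponding basis vector. This is at most $\eta$ for small $\lambda$, which completes the induction.

*The bulk.* An undrawn item of $Y$ has $\Gamma_Y\mathbf u=-\Delta_Y$. Up to the error in Eq.6, its normalized scores are $-3H\Delta_Z-\Delta_Y$. The first term gives class 2 a score of $3H$ per firing of $Z$, gives class 3 a score of $3H$ per idle draw, and gives no other class a positive score. Since $\|\Delta_Y\|_\infty\le H$, both claims follow when the two counts differ.

Suppose that $Z$ has not been drawn. If $Y$ has not been drawn either, all scores are exactly zero and the wrong class 1 is predicted. Otherwise, the first draw of $Y$ saw zero scores, so entry 2 of $\Delta_Y$ is at least $3/4$. Its other entries are at most 0, and class 2 again loses. ■

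### B. Timing

**Lemma 2.** *For each integer $N\ge N_0$, and for $N=\infty$, the following hold together with probability $1-O(1/q)$.*

- *The draws satisfy the hypothesis of Theorem 1.*
- *For all $t\le(1-\epsilon)\tau(N)$, the gate $Z$ is undrawn or has idled more often than it has fired.*
- *For all $(1+\epsilon)\tau(N)\le t\le H$, it has fired more often than it has idled.*

*Proof:* We define four events, each of probability $1-O(1/q)$, and then argue deterministically. Let $c_g(t)$ be the number of draws of $g$ up to time $t$.

*(a) Initialization.* For $i=1,2,3$, the first $q^{5i+1}$ draws include every unit of stage $i$ and no unit of a later stage. Moreover, the final values of $R_3$ and $R_4$ lie in $(1\pm1/q)L$.

The first $q^{16}$ indices are distinct except with probability $q^{32}/N$, so it suffices to consider independent examples. A unit is missed with probability $O(q^3e^{-q})$. A later unit appears too early with probability $O(q^{5i+1}\cdot q^3\cdot q^{-5i-5})=O(1/q)$. The final value of $n(O_{\chi,l})$ is the number of draws of $O_{\chi,l}$ before the first draw of $E_{\chi,l}$. These are independent geometric variables with mean 1 and variance 2. By Chebyshev's inequality, each $R_\chi$ leaves its range with probability at most $2q^2/L=2/q$.

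Event (a) implies the hypothesis of Theorem 1. It also fixes $R_3$ and $R_4$ before any unit of stage 4 is drawn.

*(b) Regular draws.* For every $g$ of stage 4 and all $t\ge q^{23}$, we have $c_g(t)\in(1\pm3/q)pt$.

By Chebyshev's inequality, all these units have frequencies in $(1\pm1/q)p$ in the training set, except with probability $O(q^5/(pN))$. Given such a training set, or when $N=\infty$, each $c_g(t)$ is binomial. The Chernoff bound gives a total failure probability of $O(q^3)\sum_{t\ge q^{23}}e^{-pt/(6q^2)}=O(1/q)$.

*(c) Distinct items.* No two distinct indices drawn by time $H$ carry the same probe item. This fails with probability at most $H^2/D=1/q$.

*(d) Repetitions.* This event is needed only for finite $N$. Let $X(t)$ count the pairs of steps up to $t$ that draw the same index, where that index holds a probe example. Put $t_\pm=\lfloor(1\pm2/q)\sigma(N)\rfloor$. We require that no index is drawn three times by $t_+$, and that

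$$X(t_-)<(1-1/q)L,\qquad X(t_+)>(1+1/q)L .$$

A triple draw has probability at most $t_+^3/N^2=O(q^{34.5}/\sqrt N)=O(1/q)$. Also,

$$\mathbb EX(t_\pm)=\binom{t_\pm}{2}\frac pN=L\big(1\pm4/q+O(q^{-2})\big).$$

The indicators of two distinct pairs have covariance at most $p/N^2$ if the pairs overlap, and at most $p/N^3$ otherwise. Therefore

$$\mathrm{Var}\,X(t_\pm)\le\mathbb EX(t_\pm)+t_+^3/N^2+t_+^4/N^3=O(L),$$

and Chebyshev's inequality gives a failure probability of $O(q^2/L)=O(1/q)$.

Now assume (a)–(d), and write $x\approx x'$ for $x=(1+O(1/q))x'$. Admissibility gives

$$\sigma_0\ge q^{47},\qquad \tau(\nu_j)\ge q\sigma_j\quad(0\le j\le m). \tag{7}$$

In particular, (b) applies at all the times used below, rounding is negligible, and $H\ge2\sigma_m$.

*Measuring $N$.* By (c) and (d), $n(C)=X(t)$ at every time $t\le\min\{t_+,H\}$. For $N=\infty$, the probe never fires by time $H$. Hence, within the horizon, $U$ fires on exactly its draws up to some time $S\approx\min\{\sigma(N),H\}$. Its final count is $c_U(S)\approx pS$.

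Let $J$ be the largest $j\le m$ with $L\,c_U(S)\ge b_jR_4$. It exists because $b_0=0$. For $j\ge1$ we have $b_jR_4/L\approx p\sigma_j$, and consecutive $\sigma_j$ have ratio $1+1/q$. Therefore $\nu_J\approx\min\{N,N_1\}$, and regularity gives

$$\tau(\nu_J)=(1+O(\Lambda/q))\,\tau(N). \tag{8}$$

*Selecting a timer.* For $j>J$, the gate $B_j$ never fires, so neither does $F_j$. For $j\le J$, the condition of $B_j$ holds after time $2\sigma_j$. Indeed, by then $n(U)$ has either reached its final value or is $\approx2p\sigma_j$. By (b), $B_j$ has fired by time $3\sigma_j$.

Let $j<J$. Once $B_{j+1}$ has fired, the condition of $F_j$ is false, because $n(B_j)\le H$. Before that, $n(B_j)\le4p\sigma_{j+1}<h_jR_3/L$ by Eq.7. So $F_j$ never fires.

*Running the timer.* Only $F_J$ remains. At time $t$,

$$c_{B_J}(t)-3p\sigma_J\le n(B_J)\le c_{B_J}(t).$$

By (b) and Eq.7, the condition of $F_J$ becomes true at a time $\approx\tau(\nu_J)/2$, and it then stays true. By (b) again, $F_J$ first fires at a time $\theta\approx\tau(\nu_J)/2$.

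The gate $Z$ idles before $\theta$ and fires after $\theta$. At a time $t\ge\theta$, its firings minus its idle draws equal $c_Z(t)-2c_Z(\theta)$. By (b) and Eq.8, this is negative for $t\le(1-\epsilon)\tau(N)$ and positive for $t\ge(1+\epsilon)\tau(N)$, provided that $C_0$ is large. ■

### C. Time Dependency

We begin with the necessary condition. It is the classical birthday comparison of sampling with and without replacement, familiar from the bootstrap literature [12].

**Theorem 2.** *For any $P$, $K$ and $\lambda$, and any of the three algorithms, suppose that $T=T_\alpha(N)$ is finite and $T^2\le\epsilon N$. Then for every $N'\ge T^2/\epsilon$,*

$$T_{\alpha+\epsilon}(N')\le T\le T_{\alpha-\epsilon}(N').$$

*Proof:* The first $t$ indices are distinct except with probability $t^2/(2N)$. Given that they are distinct, the examples are independent draws from $P$. Thus $|\mathrm{err}_N(t)-\mathrm{err}_\infty(t)|\le t^2/(2N)$, and likewise for $N'$. It follows that $|\mathrm{err}_N(t)-\mathrm{err}_{N'}(t)|\le\epsilon$ for all $t\le T$, which gives both inequalities. ■

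Our main theorem is the converse.

**Theorem 3.** *Let $K\ge4$, let $\tau$ be admissible, and let $H\ge2\max\tau$. For SVM or perceptron with any $\lambda>0$, there is a finitely supported, linearly separable distribution $P$ such that, for every integer $N\ge N_0$ and for $N=\infty$,*

$$\begin{aligned}\mathrm{err}_N(t)&\ge1-\epsilon&&\text{for }1\le t\le(1-\epsilon)\tau(N),\\ \mathrm{err}_N(t)&\le\epsilon&&\text{for }(1+\epsilon)\tau(N)\le t\le H.\end{aligned} \tag{9}$$

*In particular, for every $\alpha\in[\epsilon,1-\epsilon)$,*

$$(1-\epsilon)\tau(N)<T_\alpha(N)\le\lceil(1+\epsilon)\tau(N)\rceil .$$

*The same holds for LR whenever $\lambda\le H^{-C_1}$, where $C_1$ is an absolute constant.*

*Proof:* Take the distribution of Section III, which does not depend on $N$. At any time up to $H$, the undrawn items of $Y$ have probability at least $1-O(q^{-2})-H/D=1-O(1/q)$. By Theorem 1 and Lemma 2, with probability $1-O(1/q)$ they are all misclassified in the first range of Eq.9, and all classified correctly in the second. This proves Eq.9 for large $C_0$.

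The items of each unit are affinely independent. So the inputs of a unit $g$ are linearly independent after projection onto the span of $\mathbf f_g$ and its private subspace. No other unit of equal or smaller depth uses these directions. Eliminating units in order of decreasing depth shows that the whole support is linearly independent, and hence separable.

Finally, $q$, $K$, $D$ and $W$ are all $H^{O(1)}$. For LR we may therefore take $1/\kappa=H^{O(1)}$. The requirement $K\exp(-\kappa^{18}/(4\lambda H^2))\le\eta$ in the proof of Theorem 1 then follows from $\lambda\le H^{-C_1}$. ■

### D. Distance to the Plateau

We now fix $\lambda\le1$ and measure the test loss. The bound for LR uses the non-expansiveness of smooth gradient steps, as in [13], and mixed second differences, as in [14]. We start with a lemma.

**Lemma 3.** *Let $\Psi$ be a bounded function of $T$ examples. For $s<t$, suppose that*

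$$|\Psi^{11}-\Psi^{10}-\Psi^{01}+\Psi^{00}|\le c_{st}$$

*whenever the superscripts select between two values of argument $s$ and two values of argument $t$, with the other arguments fixed. Then the expectations of $\Psi$ with data sizes $N$ and $\infty$ differ by at most $\frac1{2N}\sum_{s<t}c_{st}$.*

*Proof:* Condition on the partition of the steps into blocks with the same index. Different blocks carry independent examples. Take a block $B$ with at least two steps, and let $t$ be its last step. Fix the other blocks, and let $\psi(z,z')$ be the value of $\Psi$ with $z$ on $B\setminus\{t\}$ and $z'$ at $t$. Giving step $t$ an independent example changes the expectation, in absolute value, by

$$\tfrac12\big|\mathbb E[\psi(z,z)-\psi(z,z')-\psi(z',z)+\psi(z',z')]\big|\le\tfrac12\sum_{s\in B\setminus\{t\}}c_{st}.$$

Here $z,z'$ are independent draws from $P$, and the inequality follows by changing the steps of $B\setminus\{t\}$ one at a time. Repeat until all blocks are singletons. Each pair of steps in a common block is charged once, and a given pair lies in a common block with probability $1/N$. ■

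**Theorem 4.** *For LR with any $K$, any $P$ and $0<\lambda\le1$, and for all $T$ and $N$,*

$$|\mathrm{loss}_N(T)-\mathrm{loss}_\infty(T)|\le\frac{31}{\lambda^4N}.$$

*Proof:* We use the Frobenius norm. The gradient of the LR loss has norm at most $\sqrt2$. Its second and third derivatives in unit directions are mixed central moments, under the softmax distribution, of variables with range at most $\sqrt2$. Both derivatives therefore have norm at most 1.

Put $t_0=\lceil1/\lambda\rceil$. For $u>t_0$ and a fixed example, the map $V_{u-1}\mapsto V_u$ has Jacobian $I-\nabla^2l/(\lambda(u-1))$. It is non-expansive, and its derivative is $(\lambda(u-1))^{-2}$-Lipschitz. Consequently, changing one example changes each later $V_u$ by at most $2\sqrt2\,t_0\le6/\lambda$. If the changed example comes after step $t_0$, the change is at most 3.

We use the following fact. Let $\Phi$ be $L_1$-Lipschitz with an $L_2$-Lipschitz derivative. Suppose four points $V^{ij}$ move by at most $\rho$ when $i$ changes, and by at most $\rho'$ when $j$ changes. If their mixed difference has norm $\mu$, then

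$$\|\Phi(V^{11})-\Phi(V^{10})-\Phi(V^{01})+\Phi(V^{00})\|\le L_1\mu+L_2\rho\rho'. \tag{10}$$

To see this, integrate the derivative along the two segments from $V^{0j}$ to $V^{1j}$, whose corresponding points are within $\rho'$ of each other.

Fix $s<t$, and let $\mu_u$ be the norm of the mixed difference of $V_u$ in examples $s$ and $t$. Suppose $t>t_0$. Smoothness of the loss gives $\mu_t\le12/(\lambda^2(t-1))$. For $u>t$, Eq.10 gives $\mu_u\le\mu_{u-1}+18/(\lambda^3(u-1)^2)$. Summing,

$$\mu_T\le\frac{30}{\lambda^3(t-1)} .$$

This also holds for $t\le t_0$, because then $\mu_T\le12/\lambda$ and $t-1<1/\lambda$.

Let $\Psi$ be the test loss of $V_T/(\lambda T)$. By Eq.10, we may take

$$c_{st}=\frac{30\sqrt2}{\lambda^4T(t-1)}+\frac{36}{\lambda^4T^2}.$$

These sum to at most $(30\sqrt2+18)/\lambda^4<62/\lambda^4$, and Lemma 3 finishes the proof. ■

SVM has no such bound. A counterexample needs only two classes, one common feature, and one rare feature per example.

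**Theorem 5.** *For SVM with $K=2$, any $0<\lambda\le1$ and any integer $H\ge2$, there is a distribution with $1/2\le\|\mathbf x\|^2\le1$ such that, for all $2\le T\le N\le H$,*

$$\mathrm{loss}_N(T)-\mathrm{loss}_\infty(T)\ge2^{-11}\min\Big\{\frac TN,\frac1{\lambda T}\Big\}.$$

*If $\lambda N\ge1$, this is $\Omega(1/\sqrt{\lambda N})$ at $T=\lceil\sqrt{N/\lambda}\rceil$.*

*Proof:* Let $\delta=1/H$ and $D=2^{12}H^3$. For orthonormal $\mathbf f_0,\dots,\mathbf f_D$, put

$$\mathbf z_i=\sqrt{\lambda(1-\delta)/2}\;\mathbf f_0+\mathbf f_i/\sqrt2 .$$

Let $P$ be uniform on the examples $(\mathbf z_i,1)$ and $(-\mathbf z_i,2)$ for $1\le i\le D$. The two examples of item $i$ have the same margin and the same effect on the weights.

Suppose the first $t\ge1$ steps include $n$ nonzero updates, of which $n_i$ are on item $i$. The margin of this item is then

$$\frac{(1-\delta)n+n_i/\lambda}{t}.$$

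So a new item always causes an update. Since $\delta n\le1$, a repeated item is skipped whenever the number $t-n$ of earlier skips is less than $\lfloor1/\lambda\rfloor$. Let $k$ be the number of skips in $T$ steps, and let $X$ be the number of steps that repeat an earlier index. Then $k\ge\min\{X,\lfloor1/\lambda\rfloor\}$.

An undrawn item has loss $\delta+(1-\delta)k/T$, and all losses lie in $[0,1]$. The drawn items have probability at most $T/D$. For $N=\infty$, we have $k=0$ except with probability $T^2/D$. Therefore

$$\mathrm{loss}_N(T)-\mathrm{loss}_\infty(T)\ge\frac{\mathbb E\min\{X,\lfloor1/\lambda\rfloor\}}{2T}-\frac{2H^2}{D}. \tag{11}$$

Put $\mu=\binom T2/N$. Since $T\le N$,

$$\mathbb EX=\sum_{t\le T}\big(1-(1-1/N)^{t-1}\big)\ge\mu/2 .$$

Also, $X$ is at most the number of pairs of steps with equal indices. The indicators of these pairs are pairwise independent, so $\mathbb EX^2\le\mu+\mu^2$. The Paley–Zygmund inequality gives $\Pr(X>\mu/4)\ge\mu/(16(1+\mu))$. Treating $\mu\le1$ and $\mu>1$ separately, and using that $X$ is an integer,

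$$\mathbb E\min\{X,\lfloor1/\lambda\rfloor\}\ge2^{-7}\min\{\mu,\lfloor1/\lambda\rfloor\}\ge2^{-9}\min\{T^2/N,1/\lambda\}.$$

The last term of Eq.11 equals $2^{-11}/H$, and $\min\{T/N,1/(\lambda T)\}\ge1/H$. The theorem follows. ■

## V. Examples

We illustrate Theorem 3 with three curves. In each, $K$ and $\epsilon$ are fixed, $N_1$ is large, $N_0=Q$, and the curve is constant beyond $N_1$.

**Long inverse dependency** Take $\Lambda=1$ and $\tau(N)=QN_1^{3/2}/N$, so that $Q$ is polylogarithmic in $N_1$. The time on unlimited data is about $T=Q\sqrt{N_1}$. Yet each doubling of the data halves the time, up to a factor $1+O(\epsilon)$, until $N=T^2/Q^2$. Together with Theorem 2, this places the worst-case start of the plateau at $\tilde\Theta(T^2)$.

**Direct dependency** Take $\Lambda=1$ and $\tau(N)=Q\max\{\sqrt N,\,10N/\sqrt{N_1}\}$. The time increases with the data, and is proportional to $N$ on $[N_1/100,N_1]$. The solver nevertheless reads only $\tilde O(\sqrt N)$ examples there.

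**Fluctuation** Take $\Lambda=N_1^{1/288}$, $T=\lceil2Q\sqrt{N_1}\rceil=N_1^{3/4+o(1)}$ and $\tau(N)=T\big(1+\frac12\sin(\Lambda\log N)\big)$. With the number of iterations fixed at $T$, the expected test error swings between at most $\epsilon$ and at least $1-\epsilon$. It does so $T^{\Omega(1)}$ times as $N$ grows from $T$ to $N_1$.

## VI. Conclusion

We have characterized, up to a polylogarithmic factor, how the training time of the MCID Solver can depend on the amount of data. A solver that needs $T$ iterations has reached its plateau once $N$ is well above $T^2$. Before that point, inverse dependency, direct dependency and fluctuation all occur on separable data with the standard losses. This is consistent with the bounds of [1], [3], [4], which limit the loss from above and do not compare the accuracies at two data sizes.

## VII. Discussion & Future Work

Theorem 3 is a worst-case result over an arbitrary finite horizon, and we do not claim that its mechanism causes the fluctuations measured in [3]. It shows that convexity and bounded sub-gradients cannot guarantee monotonicity or an earlier plateau. Such a guarantee needs an assumption on the data or a change to the solver. For example, sampling without replacement makes the first $T$ steps exactly independent of the data size once $N\ge T$.

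Several cases remain open. Our construction uses four classes, batch size one, and features at polynomially separated scales. It covers LR only for small $\lambda$, and Theorem 4 controls the loss of LR but not its accuracy. We do not know whether the accuracy of LR at a fixed $\lambda$ always reaches its plateau at $N\approx T$, or whether the lower bound in Theorem 5 is the largest possible.
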